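# Sharp Bounds under Monotone Response, Selection and Instruments: A Formula for Binary Instruments and None Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper settles when the three monotonicity assumptions of Manski and Pepper, on treatment response, treatment selection and the instrument, jointly admit analytic sharp bounds. For a binary instrument and any number of treatments, we give explicit sharp bounds on all arm-specific means and average treatment effects, together with the complete observable implications. The three assumptions can exclude a zero effect when no two of them can. With a three-valued instrument the model becomes universal: up to location and scale, every polytope is the identified set of a vector of average treatment effects, even for a binary outcome. We deduce, without any unproven hypothesis, that the sharp bounds then have no closed form valid for every number of treatments. A closed form exists again if any one assumption is dropped.

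Keywords: Monotone Treatment Selection, Monotone Instrumental Variables, Partial Identification

JEL classification: C14, C21, C26

## 1 Introduction

Manski (1997) and Manski and Pepper (2000) introduced monotone treatment response (MTR), monotone treatment selection (MTS) and monotone instrumental variables (MIV). They gave formulas for MTR with MTS and for MTR with MIV. Applied researchers often want all three at once (Gonzalez 2005; De Haan 2011; Kreider et al. 2012). A common practice is to compute the MTR–MTS bound at each value of the instrument and pass the results through the MIV formula. Lafférs (2013) showed that this requires MTS to hold conditionally on the instrument (cMTS), which neither implies nor follows from MTS. Park (2025) obtains analytic sharp bounds on the average treatment effect (ATE) under MTR and MIV, with and without cMTS. To our knowledge, sharp bounds under the three original assumptions with multivalued treatments have been available only numerically.

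This paper finds the missing formula for binary instruments and proves that it has no counterpart for richer ones. Proposition 1 expresses each arm-specific bound as the familiar MTR–MTS bound plus an explicit correction due to the instrument, and gives both ends of the ATE bound. Proposition 2 shows that with three instrument values, bounding an ATE is as general as linear programming. Proposition 3 turns this into a classification. For a fixed number of instrument values, a closed form fails to exist exactly when all three assumptions are imposed and the instrument is not binary.

The difficulty is that MTS and MIV average the same unknown means in different directions. Under cMTS, one can solve the problem at each instrument value and impose MIV afterwards, as Park (2025) does. MTS allows a violation of positive selection at one instrument value to be offset at another, and MTR links these trades across treatments. With a binary instrument the most favorable trade is the same at every treatment. With three values it can change from one treatment to the next, and this is enough to encode any system of linear equations.

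Lafférs (2013, 2019) and Demuynck (2015) compute bounds of this kind by linear programming, and Voronin (2025) develops estimation and inference for such programs. Richey (2014) asks when an MIV adds to MTR or MTS with a binary treatment. For the model of Balke and Pearl (1997) with multivalued variables, Boushehrian et al. (2026) show that sharp bounds need exponentially many terms. Each of their terms is linear. The obstruction here is of a stronger kind, since we allow any number of terms and show that they cannot all be simple. Proposition 2 was inspired by the universality of three-layer transportation polytopes (De Loera and Onn 2006), but needs a different construction because the Manski–Pepper model only orders its margins and does not prescribe them. Proposition 3 relies on the circuit lower bound of Limaye, Srinivasan and Tavenas (2021).

## 2 Theoretical Results

A population is a distribution of $(Y(1),\dots,Y(K),D,Z)$, with treatment $D\in\{1,\dots,K\}$, instrument $Z\in\{1,\dots,M\}$ and $K,M\ge2$. The notation incorporates SUTVA and the exclusion restriction. We observe the distribution of $(Y,D,Z)$, where $Y=Y(D)$. Write
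$$p_{d,z}=\mathrm P[D=d,Z=z],\quad p_d=\mathrm P[D=d],\quad m_{d,z}=\mathbb E[Y\mid D=d,Z=z],\quad m_d=\mathbb E[Y\mid D=d],$$
and suppose that every $p_{d,z}$ is positive.

**Assumption 1** (Bounded outcomes). *$Y(t)\in[0,1]$ for all $t$.*

**Assumption 2** (MTR). *$Y(t)$ is nondecreasing in $t$.*

**Assumption 3** (MTS). *$\mathbb E[Y(t)\mid D=d]$ is nondecreasing in $d$ for all $t$.*

**Assumption 4** (MIV). *$\mathbb E[Y(t)\mid Z=z]$ is nondecreasing in $z$ for all $t$.*

We also use a consequence of MIV that is equivalent to it when $M=2$. It is related to the correlation restrictions of Nevo and Rosen (2012).

**Assumption 4′.** *$\mathrm{Cov}(Y(t),Z)\ge0$ for all $t$.*

It suffices to study the array $x_t(d,z)=\mathbb E[Y(t)\mid D=d,Z=z]$. Call an array *admissible* if it has entries in $[0,1]$, satisfies $x_d(d,z)=m_{d,z}$, is nondecreasing in $t$, and has averages that satisfy Assumptions 3 and 4 (or 4′ when that is in force).

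Every admissible array comes from a population that matches the data, by a randomized version of equation (2) of Park (2025). Draw an independent uniform $\eta$. In cell $(d,z)$, set $Y(t)=1$ if $(1-m_{d,z})\eta<x_t(d,z)-m_{d,z}$, set $Y(t)=0$ if $m_{d,z}\eta<m_{d,z}-x_t(d,z)$, and set $Y(t)=Y$ otherwise. These outcomes satisfy MTR and have the required means. They are binary if $Y$ is.

The first result needs some notation. For each $d$, cut $[0,m_d)$ into intervals of lengths $\mathbb E[Y\,\mathbb I[Z=z]\mid D=d]$, in decreasing order of $z$. Cut $[m_d,1)$ into intervals of lengths $\mathbb E[(1-Y)\mathbb I[Z=z]\mid D=d]$ in the same order. Let $\zeta_d(v)$ be the label $z$ of the interval containing $v$. For a threshold $\tau\in\{1,\dots,K+1\}$, define
$$G(\tau)=\sum_{d\ge\tau}p_d,\qquad S_v(\tau)=\sum_{d\ge\tau}p_d\{\zeta_d(v)-\mathbb E[Z]\}.$$
Let $k(v)=\#\{d:m_d\le v\}$ and
$$I_t(v)=\begin{cases}\{k(v)+1,\dots,K+1\}&t\le k(v),\\ \{1,\dots,k(v)+1\}&t>k(v).\end{cases}$$
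The *slack* at treatment $t$ and the *loss* from threshold $\tau$ are
$$\sigma_t=\int_0^1\max_{\tau\in I_t(v)}S_v(\tau)\,dv,\qquad \ell_{t,v}(\tau)=\max_{\tau'\in I_t(v)}S_v(\tau')-S_v(\tau).$$
For $u\ge0$, let $e^{\pm}_{t,v}(u)$ be the smallest loss among the maximizers of $\pm G(\tau)-u\,\ell_{t,v}(\tau)$ over $I_t(v)$. Finally, put $\Gamma^\pm_t(u;B)=\int_B e^\pm_{t,v}(u)\,dv$. All of these objects are identified. Below, complements are taken in $[0,1)$, and $\{a\}_+=\max(a,0)$.

**Proposition 1.** *Let $M=2$. The data are compatible with Assumptions 1–4 if and only if $m_1\le\dots\le m_K$ and $\sigma_t\ge0$ for all $t$. In that case the sharp bounds are*
$$\mathbb E[Y(d)]\in[L_d,U_d],\qquad \mathbb E[Y(d)-Y(d')]\in[L_{d,d'},\,U_d-L_{d'}]\quad(d>d'),$$
*where*
$$\begin{aligned}
L_d&=\mathbb E[\min(m_D,m_d)]+\int_0^\infty\max_{t\le d}\big\{\Gamma^-_d(u;[m_t,m_d)^c)-\sigma_t\big\}_+\,du,\\
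U_d&=\mathbb E[\max(m_D,m_d)]-\int_0^\infty\max_{t\ge d}\big\{\Gamma^+_d(u;[m_d,m_t)^c)-\sigma_t\big\}_+\,du,\\
L_{d,d'}&=\max_{\Lambda\ge0}\int_0^\Lambda\max_{d'\le t\le d}\big\{\Gamma^+_{d'}(u;[m_t,m_d))+\Gamma^-_d(\Lambda-u;[m_{d'},m_t))-\sigma_t\big\}\,du.
\end{aligned}$$
*For any $M$, the same statements hold with Assumption 4′ in place of Assumption 4. In particular, the bounds are valid under MIV for every $M$.*

The proofs follow the references. The integrands are step functions, so the integrals are finite sums. The maximum over $\Lambda$ is attained at a sum of two jump points in $u$, counting zero as one.

The leading terms of $L_d$ and $U_d$ are the MTR–MTS bounds. Moving $\mathbb E[Y(d)]$ toward one of them uses up covariance between outcomes and the instrument. Through MTR, it does so at other treatments as well. The instrument tightens the bound exactly when the amount used exceeds the slack at some treatment.

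The proposition rests on the following representation. A *threshold rule* is a collection of step functions $\tau_1(v)\ge\dots\ge\tau_K(v)$ on $[0,1)$ with $\tau_t(v)\in I_t(v)$.

**Lemma 1.** *Suppose $m_1\le\dots\le m_K$. A vector $(\theta_t)$ belongs to the identified set of $(\mathbb E[Y(t)])_t$ under Assumptions 1–3 and 4′ if and only if some threshold rule satisfies*
$$\int_0^1G(\tau_t(v))\,dv=\theta_t,\qquad\int_0^1S_v(\tau_t(v))\,dv\ge0\qquad\text{for all }t.$$

The function $S_v$ does not depend on $t$. This is what makes the resulting optimization solvable, and nothing like it survives a third instrument value.

**Proposition 2.** *Let $A$ and $C$ be $r\times n$ matrices with entries in $[-1,1]$, and let*
$$Q=\Big\{q\in\mathbb R^n:q\ge0,\ \sum_iq_i=1,\ Aq=0\Big\}.$$
*There are a distribution with binary $Y$, $M=3$ and $K=6nr+4n+4r+13$, treatments $d_0<\dots<d_r$, and numbers $W>0$ and $\beta_0,\dots,\beta_r$, such that the identified set of $(\mathbb E[Y(d_k)])_{k=0}^r$ under Assumptions 1–4 is*
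$$\Big\{W^{-1}\big(\beta_0,\ \beta_1+(Cq)_1,\ \dots,\ \beta_r+(Cq)_r\big):q\in Q\Big\}.$$
*The treatments $d_k$ depend only on $(n,r)$. The numbers $W$, $\beta_k$ and $W\cdot\mathrm P[Y=y,D=d,Z=z]$ are affine functions of $(A,C)$.*

Take $A=0$ and let the columns of $C$ be the vertices of a given polytope. Then, up to location and scale, that polytope is the identified set of the ATEs relative to $d_0$. With general $A$, the bound on a single ATE gives the value of an arbitrary linear program in the canonical form of Karmarkar (1984). The number of treatments is linear in the number of coefficients of that program.

The construction shows that the three assumptions can impose the system in the next lemma. Let $J=2r+1$ and $T=J+2$. For $i\le n$ and $j\le J$, put $\omega_{ij}=2$ when $j$ is odd, and $\omega_{i,2k}=2+A_{ki}$. Define
$$\Omega_j=\sum_i\omega_{ij},\qquad\kappa_s=2\,\mathbb I[s\le J]+(\Omega_{s-2}-2)\,\mathbb I[s\ge3]\quad(1\le s\le T).$$

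**Lemma 2.** *Let $y_s(i,j)\in[0,1]$, $0\le s\le T$, be nondecreasing in $s$ and nonincreasing in $j$. Then*
$$\sum_{i,j}(-1)^j\omega_{ij}\,y_s(i,j)=\sum_{l=1}^s(-1)^l\kappa_l\qquad(0\le s\le T)\tag{1}$$
*holds if and only if, for some $q\in Q$,*
$$y_s(i,j)=\begin{cases}1&j\le s-2,\\ q_i&j\in\{s-1,s\},\\ 0&j>s.\end{cases}\tag{2}$$

The coefficients in (1) do not depend on $s$, just as the weights in MIV do not depend on the treatment. Nevertheless, the vector $q$ is forced to travel along the index $j$, where it meets each row of $A$ in turn.

To rule out a formula, we must define one. An *expression* is built from the $p_{d,z}$, the $m_{d,z}$ and real constants by taking reciprocals, and sums and products of any number of terms. Its *length* is its number of symbols when written out, and its *depth* is its largest number of nested operations.

**Definition 1.** *A bound has a closed form on a class of distributions if there is a constant $c$ with the following property. For each $K$, $M$ and choice of target treatments, there is a finite list of expressions, each of depth at most $c$ and length at most $(KM)^c$, such that at every distribution in the class, some listed expression is defined and equals the bound.*

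The definition is deliberately generous. The list may be arbitrarily long, and the rule for choosing from it is unrestricted. It therefore allows case distinctions, sorting, and maxima over all subsets. It covers the bounds of Manski and Pepper (2000), Park (2025) and Boushehrian et al. (2026).

Call a distribution *regular* if $Y$ is binary, all $m_{d,z}\in(0,1)$, and some admissible array satisfies the MTR, MTS and MIV inequalities strictly.

**Proposition 3.** *Impose Assumption 1 and any subset of Assumptions 2–4, and consider compatible distributions.*

*(i) Fix $M\ge3$ and let $K$ vary. If MTR, MTS and MIV are all imposed, neither sharp bound on arm-specific means and neither sharp bound on ATEs has a closed form, even on regular distributions.*

*(ii) Fix $M$ and let $K$ vary. In every other case, all of these bounds have closed forms.*

*(iii) If $K$ is fixed and $M$ varies, they always have closed forms.*

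Part (i) concerns formulas that hold for every number of treatments, as those of Manski and Pepper and of Park do. It does not prevent numerical computation by linear programming. The restriction to regular distributions shows that the obstruction is not confined to data on the edge of refuting the model.

## 3 Numerical Example

Let $K=3$, $M=2$ and $p_{d,z}=1/6$, with the observed means in Table 1.

Table 1: Observed means $m_{d,z}$

| | $Z=1$ | $Z=2$ | $m_d$ |
|---|---|---|---|
| $D=1$ | 0.30 | 0.18 | 0.24 |
| $D=2$ | 0.66 | 0.54 | 0.60 |
| $D=3$ | 0.72 | 0.60 | 0.66 |

The slacks are $(\sigma_1,\sigma_2,\sigma_3)=(0.51,0.24,0.29)/6$, so the data are compatible with the model. Consider $L_2$. For $v\in[0.24,0.60)$, moving from $\tau=1$ to $\tau=2$ lowers $G$ by $1/3$ at a loss of $1/6$. Hence $e^-_{2,v}(u)=\mathbb I[u<2]/6$ on this interval, and it vanishes elsewhere. Proposition 1 gives $L_2=0.48+2(0.06-0.04)=0.52$. Table 2 reports the remaining bounds.

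Table 2: Sharp bounds under four sets of assumptions

| Quantity | MTR+MTS | MTR+MIV | MTR+MTS+MIV | MTR+cMTS+MIV |
|---|---|---|---|---|
| $\mathbb E[Y(1)]$ | [0.24, 0.50] | [0.10, 0.44] | [0.24, 0.44] | [0.30, 0.44] |
| $\mathbb E[Y(2)]$ | [0.48, 0.62] | [0.32, 0.71] | [0.52, 0.62] | [0.54, 0.56] |
| $\mathbb E[Y(3)]$ | [0.50, 0.66] | [0.56, 0.87] | [0.56, 0.66] | [0.56, 0.60] |
| $\mathbb E[Y(2)-Y(1)]$ | [0, 0.38] | [0, 0.61] | [0.08, 0.38] | [0.10, 0.26] |
| $\mathbb E[Y(3)-Y(2)]$ | [0, 0.18] | [0, 0.55] | [0, 0.14] | [0, 0.06] |

Note: The MTR+MIV and cMTS columns use the formulas of Park (2025). Entries are rounded.

The three assumptions together imply $\mathbb E[Y(2)-Y(1)]\ge0.08$, while no two of them exclude zero. The table shows this for two of the pairs. For MTS with MIV, take $x_1(d,z)=0.52$ at $z=1$ and $0.80$ at $z=2$ for $d=2,3$. Then $\mathbb E[Y(1)]=0.52$, which is also an attainable value of $\mathbb E[Y(2)]$. The last column shows that the cMTS formula excludes effects that MTS permits, even when treatment and instrument are independent.

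## Proof of Lemma 1

Since $m_t$ is nondecreasing, $t\le k(v)$ if and only if $m_t\le v$.

*Necessity.* Take an admissible array and let $a_t(d)=\mathbb E[Y(t)\mid D=d]$. Define $\tau_t(v)=\min\{d:a_t(d)>v\}$, with value $K+1$ if the set is empty. By MTS, $a_t(d)>v$ if and only if $d\ge\tau_t(v)$. By MTR, $\tau_t(v)$ is nonincreasing in $t$.

Write $k=k(v)$. If $t\le k$, then $a_t(k)\le m_k\le v$, so $\tau_t(v)\ge k+1$. If $t>k$, then $a_t(k+1)\ge m_{k+1}>v$, so $\tau_t(v)\le k+1$. We therefore have a threshold rule, and
$$\mathbb E[Y(t)]=\sum_dp_da_t(d)=\int_0^1G(\tau_t(v))\,dv.$$

Next we claim that
$$\mathbb E[Y(t)Z\mid D=d]\le\int_0^{a_t(d)}\zeta_d(v)\,dv.\tag{3}$$
Equality holds for $t=d$ by the definition of $\zeta_d$.

For $t>d$, passing from $Y$ to $Y(t)$ adds total mass $a_t(d)-m_d$. The amount added at $z$ lies between zero and $\mathbb E[(1-Y)\mathbb I[Z=z]\mid D=d]$. The left side of (3) increases most if the largest values of $z$ are filled first, and that increase is $\int_{m_d}^{a_t(d)}\zeta_d$.

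For $t<d$, mass $m_d-a_t(d)$ is removed, with between zero and $\mathbb E[Y\mathbb I[Z=z]\mid D=d]$ removed at $z$. The left side decreases least if the smallest values of $z$ are emptied first, and that decrease is $\int_{a_t(d)}^{m_d}\zeta_d$. This proves (3). Consequently,
$$0\le\mathrm{Cov}(Y(t),Z)\le\sum_dp_d\int_0^{a_t(d)}\{\zeta_d(v)-\mathbb E[Z]\}\,dv=\int_0^1S_v(\tau_t(v))\,dv.$$

*Sufficiency.* Given a threshold rule, draw $D$ from its observed distribution and an independent uniform $V$. Set
$$Z=\zeta_D(V),\qquad Y(t)=\mathbb I[D\ge\tau_t(V)].$$
The condition $\tau_d(v)\in I_d(v)$ gives $Y(D)=\mathbb I[V<m_D]$. Hence this population reproduces every $p_{d,z}$ and $m_{d,z}$. MTR holds because $\tau_t$ is nonincreasing in $t$, and MTS holds because $V$ is independent of $D$. Moreover, $\mathbb E[Y(t)]=\int G(\tau_t(v))\,dv$ and $\mathrm{Cov}(Y(t),Z)=\int S_v(\tau_t(v))\,dv\ge0$. The array of conditional means is thus admissible, and the construction in Section 2 makes it match the full observed distribution. ∎

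## Proof of Proposition 1

We work under Assumption 4′. MTR and MTS imply $m_{d'}\le a_{d'}(d)\le m_d$ for $d'<d$, and Lemma 1 then implies $\sigma_t\ge0$.

For the converse, fix $v$ and divide the treatments into two *halves*, $\{t\le k(v)\}$ and $\{t>k(v)\}$. The ordering of thresholds across the halves is automatic. Within a half, the set $I=I_t(v)$ and the loss $\ell=\ell_{t,v}$ do not depend on $t$, and some $\tau^*\in I$ has zero loss. Using $\tau^*$ throughout each half gives a threshold rule with $\int S_v(\tau_t(v))\,dv=\sigma_t$ for every $t$. This proves the compatibility statement.

*Step 1: Duality.* Partition $[0,1)$ into finitely many intervals on which $k(v)$ and $S_v$ are constant. A threshold rule matters only through the length it assigns to each sequence $(\tau_1,\dots,\tau_K)$ within each interval. Maximizing $\sum_t\gamma_t\mathbb E[Y(t)]$ is therefore a feasible, bounded linear program. The identified set is convex and compact, and by strong duality the maximum equals
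$$\min_{\lambda\ge0}\Big\{\sum_t\lambda_t\sigma_t+\int_0^1\max_{\substack{\tau_1\ge\dots\ge\tau_K\\ \tau_t\in I_t(v)}}\sum_t\big[\gamma_tG(\tau_t)-\lambda_t\ell_{t,v}(\tau_t)\big]\,dv\Big\}.\tag{4}$$

*Step 2: The inner maximum.* Let $\varphi^\pm_{t,v}(u)=\max_{\tau\in I_t(v)}\{\pm G(\tau)-u\ell_{t,v}(\tau)\}$. This is convex and piecewise linear in $u$, with right derivative $-e^\pm_{t,v}(u)$. Hence $e^\pm_{t,v}$ is nonincreasing, vanishes for large $u$, and satisfies
$$\varphi^\pm_{t,v}(w)=\varphi^\pm_{t,v}(0)-\int_0^we^\pm_{t,v}(u)\,du.\tag{5}$$

The inner maximum in (4) separates over the halves. Consider one half $H$, with sums restricted to $H$, and let $d'<d$. The maximum over $H$ is:

- (a) $\varphi^+_{d,v}(\sum_{t\ge d}\lambda_t)$, if the only nonzero weight in $H$ is $\gamma_d=1$;
- (b) $\varphi^-_{d',v}(\sum_{t\le d'}\lambda_t)$, if it is $\gamma_{d'}=-1$;
- (c) the sum of (a) and (b), if $H$ contains both of these weights;
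- (d) zero, if $H$ has no nonzero weight, or has the weights $\gamma_{d'}=1$ and $\gamma_d=-1$.

For (a), take any sequence and let $t^*$ minimize $\ell(\tau_t)$ over $t\ge d$ in $H$. Since $G(\tau_d)\le G(\tau_{t^*})$,
$$G(\tau_d)-\sum_{t\ge d}\lambda_t\ell(\tau_t)\le G(\tau_{t^*})-\Big(\sum_{t\ge d}\lambda_t\Big)\ell(\tau_{t^*})\le\varphi^+_{d,v}\Big(\sum_{t\ge d}\lambda_t\Big).$$
The remaining terms are nonpositive. A maximizer $\tau^+$ in the definition of $\varphi^+$ satisfies $\tau^+\le\tau^*$, because $\tau^*$ beats every larger threshold. Equality is thus attained by using $\tau^+$ for $t\ge d$ and $\tau^*$ for $t<d$.

Case (b) is symmetric, with a maximizer $\tau^-\ge\tau^*$. In (c), the two upper bounds involve disjoint multipliers. They are attained together by using $\tau^-$ for $t\le d'$, $\tau^+$ for $t\ge d$, and $\tau^*$ in between. In (d), the objective is nonpositive, and the constant sequence $\tau^*$ attains zero.

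*Step 3: Arm-specific means.* For $U_d$, the multipliers with $t<d$ can be set to zero. A treatment $t\ge d$ lies in the same half as $d$ exactly when $v\notin[m_d,m_t)$. Also, $\varphi^+_{d,v}(0)$ equals one for $v<m_d$ and $\mathrm P[m_D>v]$ otherwise, so it integrates to $\mathbb E[\max(m_D,m_d)]$.

Encode $(\lambda_d,\dots,\lambda_K)$ by the nondecreasing step function $t(u)$ on $[0,\infty)$ that equals $t$ on an interval of length $\lambda_t$, and equals $K+1$ afterwards. By (a) and (5), the objective in (4) is
$$\mathbb E[\max(m_D,m_d)]-\int_0^\infty F(t(u),u)\,du,$$
where $F(t,u)=\Gamma^+_d(u;[m_d,m_t)^c)-\sigma_t$ for $d\le t\le K$ and $F(K+1,u)=0$.

Because $e^+$ is nonincreasing, $F(t+1,u)-F(t,u)$ is nondecreasing in $u$. The largest maximizer of $F(\cdot,u)$ is therefore nondecreasing in $u$, by the usual increasing-differences argument (Topkis 1978). It equals $K+1$ for large $u$, so it is itself an allowed choice of $t(u)$. We may thus maximize under the integral, which gives $U_d$. The symmetric argument, using (b) and $\int\varphi^-_{d,v}(0)\,dv=-\mathbb E[\min(m_D,m_d)]$, gives $L_d$.

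*Step 4: Upper bound on the ATE.* Take $\gamma_d=1$ and $\gamma_{d'}=-1$. By (a)–(c), the objective in (4) is the sum of the objective for $U_d$, the objective for $-L_{d'}$, and $\sum_{d'<t<d}\lambda_t\sigma_t$. These involve disjoint multipliers, so the minimum is $U_d-L_{d'}$.

*Step 5: Lower bound on the ATE.* Take $\gamma_{d'}=1$ and $\gamma_d=-1$. By (d), values $v\notin[m_{d'},m_d)$ contribute zero. For the others, $d'\le k(v)<d$ and
$$\varphi^+_{d',v}(0)+\varphi^-_{d,v}(0)=G(k(v)+1)-G(k(v)+1)=0.$$
Only $\lambda_{d'},\dots,\lambda_d$ enter (a) and (b), so the other multipliers can be set to zero. Let $\Lambda$ be their sum and $\Lambda_v=\sum_{t=d'}^{k(v)}\lambda_t$. By (5), the negative of the objective is
$$\int_{m_{d'}}^{m_d}\Big\{\int_0^{\Lambda_v}e^+_{d',v}(u)\,du+\int_{\Lambda_v}^\Lambda e^-_{d,v}(\Lambda-u)\,du\Big\}dv-\sum_t\lambda_t\sigma_t.$$

Encode the multipliers by a nondecreasing $t(u)$ on $[0,\Lambda)$ as before. Then $u<\Lambda_v$ if and only if $v\ge m_{t(u)}$. The last display becomes $\int_0^\Lambda F_\Lambda(t(u),u)\,du$, where $F_\Lambda(t,u)$ is the term in braces in $L_{d,d'}$. The difference
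$$F_\Lambda(t+1,u)-F_\Lambda(t,u)=\int_{m_t}^{m_{t+1}}\{e^-_{d,v}(\Lambda-u)-e^+_{d',v}(u)\}\,dv+\sigma_t-\sigma_{t+1}$$
is nondecreasing in $u$. We may again maximize under the integral, and maximizing over $\Lambda$ gives $L_{d,d'}$.

Finally, the maximized integrand is constant on the cells of a finite rectangular grid in $(u,\Lambda-u)$. Its integral is thus continuous and piecewise linear in $\Lambda$, with kinks only at sums of two grid points. The maximum is attained at such a sum. ∎

## Proof of Lemma 2

Suppose (1) holds. Taking differences gives
$$\sum_{i,j}(-1)^{s+j}\omega_{ij}\{y_s(i,j)-y_{s-1}(i,j)\}=\kappa_s\qquad(1\le s\le T).\tag{6}$$
Summing over $s$ yields
$$\sum_s\kappa_s\le\sum_{i,j}\omega_{ij}\{y_T(i,j)-y_0(i,j)\}\le\sum_j\Omega_j=\sum_s\kappa_s.$$
Both inequalities are equalities. Since $\omega_{ij}>0$, it follows that $y_0=0$, $y_T=1$, and $y_s(i,j)=y_{s-1}(i,j)$ whenever $s+j$ is odd.

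For $s\ge1$ and $j\ge2$, we then have
$$y_s(i,j)\le y_{s-1}(i,j-1).\tag{7}$$
Indeed, if $s+j$ is odd, then $y_s(i,j)=y_{s-1}(i,j)\le y_{s-1}(i,j-1)$. If it is even, then $y_s(i,j)\le y_s(i,j-1)=y_{s-1}(i,j-1)$.

Iterating (7) gives $y_s(i,j)\le y_0(i,j-s)=0$ for $j>s$, and $y_{j+2}(i,j)\ge y_T(i,J)=1$. The only entries left are $q_{ij}=y_j(i,j)=y_{j+1}(i,j)$. By (7), they are nonincreasing in $j$.

Put $\delta_j=\sum_i\omega_{ij}q_{ij}-2$ for $1\le j\le J$, and $\delta_j=0$ otherwise. Equation (6) reads $\delta_s=\delta_{s-2}$, so every $\delta_j$ is zero. The cases $j=1$ and $j=J$ give $\sum_iq_{i1}=\sum_iq_{iJ}=1$. Monotonicity in $j$ then forces $q_{ij}=q_i$ for all $j$. The case $j=2k$ gives $(Aq)_k=0$. Thus $q\in Q$ and (2) holds.

Conversely, (2) with $q\in Q$ gives $y_0=0$ and $\delta_j=0$ for all $j$. These imply (6) and hence (1). ∎

## Proof of Proposition 2

We specify unnormalized masses, calling $Y=1$ a success and $Y=0$ a failure. Set
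$$N=n+2T+4,\qquad h=2n,\qquad\mu_s=n+2+2s,\qquad\alpha_s=2h-(-1)^s\kappa_s\qquad(0\le s\le T),$$
with $\kappa_0=0$. Since $|\kappa_s|\le3n$, every $\alpha_s$ is positive. Let $\rho_{ij}=3$ for odd $j$, and $\rho_{i,2k}=3+C_{ki}$. Both $\rho_{ij}$ and $\rho_{ij}+(-1)^j\omega_{ij}$ are positive. The *level* of a treatment group is $N$ times its mean outcome.

*Step 1: The distribution.* A *triple* consists of three consecutive treatments with the same observed level, labeled $3,2,1$ from lowest to highest. All failures of each member occur at the instrument value given by its label. In increasing order, the treatments are
$$\text{base},\ \text{cap }0,\ \text{chain }1,\ \text{cap }1,\ \dots,\ \text{chain }n,\ \text{cap }n,\ \text{pair }0,\ \dots,\ \text{pair }T,\ \text{top}.$$
They are defined as follows, with vectors indexed by $z$.

- The *base* is a triple at level 1. Each member has successes $(b_1,b_2,b_3)/3$ and failure mass $(N-1)(b_1+b_2+b_3)/3$.
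- *Cap $i$* is one treatment of mass 1 at level $i+1$. Its successes are spread equally over $z$, and all its failures have $z=1$.
- *Chain $i$* consists of triples $(i,J),(i,J-1),\dots,(i,1)$, in that order, all at level $i$. In triple $(i,j)$, members 1 and 3 have mass $N\rho_{ij}$, and member 2 has mass $N\{\rho_{ij}+(-1)^j\omega_{ij}\}$. Successes are spread equally over $z$.
- *Pair $s$* consists of two treatments $t_s<t_s'$ at level $\mu_s$, with the masses in the table below.
- The *top* is one treatment at level $N-1$. Its failures are $(f_1,f_2,f_3)$, and all its successes have $z=3$.

| | Successes | Failures | Total mass |
|---|---|---|---|
| $t_s$ | $(h,\ \alpha_s,\ (\mu_s-1)(h+\alpha_s))$ | $((N-\mu_s)(h+\alpha_s)-h,\ 0,\ h)$ | $N(h+\alpha_s)$ |
| $t'_s$ | $(h,\ (\mu_s-1)h,\ 0)$ | $((N-\mu_s-1)h,\ 0,\ h)$ | $Nh$ |

It remains to choose $f$ and $b$. Let $o=(2hT,\ \sum_{s=1}^T\alpha_s,\ 0)$. First choose $f_z$ so that the failures at $z$ outside the base total $R'-o_z$. Then choose $b_z$ so that all successes at $z$ total $R+o_z$. Take the constant $R'$, and then $R$, large enough that $f$ and $b$ are positive for all $(A,C)$ of the given dimensions.

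Every instrument value now has the same mass,
$$W=R+R'+(N-1)(b_1+b_2+b_3)/3.$$
Dividing all masses by $3W$ gives the distribution. Every cell $(d,z)$ has positive mass, and all masses are affine in $(A,C)$. The number of treatments is $3+(n+1)+3nJ+2(T+1)+1$, as stated.

*Step 2: What the assumptions force.* Take an admissible array and fix $s$. Define the *gain* of cell $(d,z)$ as its mass times $x_{t_s}(d,z)-m_{d,z}$. By MTR, the gain lies between zero and the cell's failure mass if $d<t_s$. It lies between minus the cell's success mass and zero if $d>t_s$. Let $H_z$ be $R+o_z$ plus the sum of the gains at $z$. MIV at $t_s$ says that $H_1\le H_2\le H_3$.

Both members of pair $s$ have zero gains. For $t_s$ this holds because the outcome is observed. For $t_s'$, any negative gain would violate MTS. The other treatments contribute to $H_3-H_1$ as follows.

- Each member of another pair contributes at most $h$.
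- Each cap contributes at most zero, as does the top.
- Each triple contributes at most zero. Its members 3 and 1 have the same mass and observed level, so by MTS member 3 gains no more than member 1.

There are $2T$ members of other pairs, and $o_3-o_1=-2hT$. Hence $H_3\le H_1$. MIV then forces $H_1=H_2=H_3$, and each of the bounds just listed holds with equality.

It follows that the caps and the top have zero gains. In each triple, members 3 and 1 reach the same level, and by MTS so does member 2. Cap 0 holds the base at its observed level. Cap $i$ confines the common level of triple $(i,j)$ to a value $i+y_s(i,j)$ with $y_s(i,j)\in[0,1]$. The gains of this triple, summed by instrument value, are
$$y_s(i,j)\,\big(\rho_{ij},\ \rho_{ij}+(-1)^j\omega_{ij},\ \rho_{ij}\big).$$
By MTS, $y_s(i,j)$ is nonincreasing in $j$. By MTR, it is nondecreasing in $s$.

In a pair $l<s$, both members have gains $(0,0,h)$. In a pair $l>s$, both have gain $-h$ at $z=1$ and zero at $z=3$. The level of $t_l$ is then at least $\mu_l-1$, and the level of $t_l'$ is at most $\mu_l-1$. MTS makes both equal to $\mu_l-1$. Thus $t_l$ has gains $(-h,-\alpha_l,0)$, and $t_l'$ has gains $(-h,0,0)$.

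Adding up the gains,
$$H_1=H_3=R+2hs+\sum_{i,j}\rho_{ij}y_s(i,j),\qquad H_2=R+\sum_{l=1}^s\alpha_l+\sum_{i,j}\{\rho_{ij}+(-1)^j\omega_{ij}\}y_s(i,j).\tag{8}$$
The equation $H_2=H_3$ is exactly (1). By Lemma 2, $y$ has the form (2) for some $q\in Q$.

*Step 3: Every $q\in Q$ occurs.* Define $y$ by (2), and define $x_{t_s}$ by the gains found in Step 2. Set $x_{t_s'}=x_{t_s}$, set $x_t=x_{t_0}$ for $t<t_0$, and set $x_{\mathrm{top}}=x_{t_T}$.

All entries lie in $[0,1]$. Each gain is nondecreasing in $s$, so MTR holds. Each treatment group has zero gains at its own treatment, using $y_0=0$ for the chains, so the array matches the data. MIV holds with equality by (8) and Lemma 2.

For MTS, the base and cap 0 are at level 1, and the levels along chain $i$ are nondecreasing and lie in $[i,i+1]$. The two levels in pair $l$ are correctly ordered and lie in $[\mu_l-1,\mu_l+1]$. These intervals follow one another from $n+1$, the level of cap $n$, to $N-1$, the level of the top. Hence the array is admissible.

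*Step 4: The means.* We have $\mathbb E[Y(t_s)]=H_3/W$. Let $d_k=t_{2k}$. By (2) and (8), $W\,\mathbb E[Y(d_0)]=R$, and for $1\le k\le r$,
$$W\,\mathbb E[Y(d_k)]=R+4hk+\sum_{j\le2k-2}\sum_i\rho_{ij}+6+(Cq)_k.$$
This defines the $\beta_k$ and completes the proof. ∎

## Proof of Proposition 3

*Part (i).* An algebraic circuit computes a polynomial from variables and constants by sums and products of any number of terms, and may reuse intermediate results. Let $f_\nu(X)$ be the $(1,1)$ entry of $X_\nu\cdots X_1$, where the $X_i$ are $\nu\times\nu$ matrices of variables. We use the following theorem of Limaye, Srinivasan and Tavenas (2021):

> Over a field of characteristic zero, $f_\nu$ has no algebraic circuits of constant depth and size $\nu^{O(1)}$.

They prove this for a product with a slowly growing number of factors. The stated form follows by setting the other factors to the identity. We show that a closed form would produce such circuits.

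*Step 1: Encoding.* Let the entries of the $X_i$ lie in $(0,1/(2\nu))$. Write $q=(\xi_0,\dots,\xi_\nu,q_*)$, with $\xi_i\in\mathbb R^\nu$ and $q_*\in\mathbb R$. Let $Aq=0$ be the system
$$\xi_0=\tfrac12\Big(\sum_jq_j\Big)(1,0,\dots,0)',\qquad\xi_i=X_i\xi_{i-1}\quad(1\le i\le\nu).$$
When $\sum_jq_j=1$, it determines $\xi_i\ge0$ with $\|\xi_i\|_1\le2^{-i-1}$, and so $q_*>0$. Thus $Q$ is a single point. Let the first row of $C$ select the first coordinate of $\xi_\nu$, which is $f_\nu(X)/2$, and let the other rows be zero.

Proposition 2 gives a distribution $P_X$ with $K=O(\nu^4)$. If $M>3$, split $Z=3$ at random into $M-2$ values. This leaves the identified set unchanged, because admissible arrays can be copied to the new values or averaged over them.

Under $P_X$, both $\mathbb E[Y(d_1)]$ and $\mathbb E[Y(d_1)-Y(d_0)]$ are point identified. Let $B$ denote any one of their four sharp bounds. Then
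$$f_\nu(X)=2\{W(X)\,B(P_X)-\beta(X)\},\tag{9}$$
where $W$ and $\beta$ are affine in $X$.

*Step 2: Passing to regular distributions.* Fix one $X^0$. Under $P_{X^0}$, let $g(d,z)=(d+z)\,p_d\,\mathrm P[Z=z]/p_{d,z}$. Then $\mathbb E[g\mid D=d]=d+\mathbb E[Z]$ and $\mathbb E[g\mid Z=z]=z+\mathbb E[D]$. For small $\delta>0$, the array
$$\bar x_t(d,z)=\tfrac12+\delta\{t+g(d,z)\}$$
has entries in $(0,1)$ and satisfies the MTR, MTS and MIV inequalities strictly. The same fixed array does so under $P_X$ for all $X$ in an open neighborhood $\mathcal U$ of $X^0$.

Let $P_{X,\varepsilon}$ have a binary outcome, the same $p_{d,z}$ as $P_X$, and cell means $(1-\varepsilon)m_{d,z}+\varepsilon\bar x_d(d,z)$. Mixing an admissible array for $P_X$ with $\bar x$ shows that $P_{X,\varepsilon}$ is regular for $X\in\mathcal U$ and $0<\varepsilon\le1$.

For fixed $X$, the number $\varepsilon$ enters the linear program for $B$ only through its right-hand side, and does so affinely. The value is therefore continuous and piecewise linear in $\varepsilon\in[0,1]$, with finitely many pieces. Hence, for each $X\in\mathcal U$ and all large integers $l$,
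$$B(P_X)=2B(P_{X,1/l})-B(P_{X,2/l}).\tag{10}$$

Suppose that $B$ has a closed form on regular distributions. Assign to each $X\in\mathcal U$ an integer $l$ satisfying (10), and two listed expressions giving the two bounds on its right side. There are countably many possible assignments. One of them therefore serves on a set $\mathcal V\subset\mathcal U$ that is not Lebesgue null.

The inputs of these two expressions are ratios of affine functions of $X$. Substituting into (9) and (10) gives a single expression $\Phi(X)$, of depth $O(1)$ and length $\nu^{O(1)}$, that is defined and equals $f_\nu$ on $\mathcal V$.

*Step 3: Removing divisions.* We follow Strassen (1973), with the standard use of interpolation to preserve depth. Working outward from the inputs, represent each subexpression by a numerator and a denominator. A sum is put over the product of its denominators, a product multiplies both parts, and a reciprocal exchanges them.

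This gives $\Phi=P_1/P_2$, where the polynomials $P_1$ and $P_2$ have degree $\nu^{O(1)}$ and circuits of depth $O(1)$ and size $\nu^{O(1)}$. By induction, $P_2\ne0$ wherever $\Phi$ is defined. The polynomial $P_1-f_\nu P_2$ vanishes on the non-null set $\mathcal V$, and hence everywhere.

Choose $X^*\in\mathcal V$ and rescale so that $P_2(X^*)=1$. Then
$$P_3=P_1\sum_{i=0}^\nu(1-P_2)^i=f_\nu\,\{1-(1-P_2)^{\nu+1}\}.$$
Since $f_\nu$ has degree $\nu$, it is the part of $P_3$ of degree at most $\nu$ in $X-X^*$. By interpolation in $a$, that part is a fixed linear combination of the polynomials $P_3(X^*+a(X-X^*))$ for $a=0,1,\dots,\deg P_3$. This yields circuits for $f_\nu$ of depth $O(1)$ and size $\nu^{O(1)}$, a contradiction.

*Parts (ii) and (iii).* First let $M=2$, with all three assumptions imposed. The step functions in Proposition 1 have $K^{O(1)}$ jumps. Those in $v$ are partial sums of conditional moments, and those in $u$ have the form $\pm\{G(\tau)-G(\tau')\}/\{S_v(\tau)-S_v(\tau')\}$. Fix the order of the jumps and the choice of every maximizer, including the two jumps that sum to $\Lambda$. Each formula then becomes an expression of bounded depth and length $K^{O(1)}$. There are finitely many such choices, so this is a closed form.

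The other cases follow from one observation. Suppose that, after the variables are rescaled, all but $c_0$ constraints of a linear program have coefficients that do not depend on the data, and that these constraints define a polytope $\Pi$. Each vertex of $\Pi$ is then one of finitely many fixed linear functions of the right-hand sides. An optimal vertex of the full program lies on a face of $\Pi$ of dimension at most $c_0$, so it is a convex combination of at most $c_0+1$ vertices of $\Pi$. The optimal weights solve a linear program whose size depends only on $c_0$, and are given by Cramer's rule. If $c_0$ is bounded, the value has a closed form.

In the variables $\mathrm P[D=d\mid Z=z]\,x_t(d,z)$, only MTS has coefficients that depend on the data. We may take $c_0=0$ if MTS is dropped, and $c_0=K(K-1)$ if $K$ is fixed.

In the variables $\mathrm P[Z=z\mid D=d]\,x_t(d,z)$, only MIV has such coefficients. We may take $c_0=0$ if MIV is dropped.

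Finally, suppose MTR is dropped. Any array meeting the remaining constraints is realized by drawing the unobserved outcomes with the prescribed means, so the program separates across $t$. In the second set of variables, we may take $c_0=M-1$ for each $t$. This covers all remaining cases. ∎
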